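# On the Luo–Tseng Convergence Theorem for the Coordinate Descent Method: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Tseng proved that the iterates of cyclic coordinate descent converge when the method is used to minimize $g(E^Tx)+\langle b,x\rangle$ over a box, even if the solution set is unbounded. They assume that a solution exists and that $E$ has no zero row. They also assume that $g$ is strictly convex and twice continuously differentiable inside its domain, tends to infinity at the boundary, and has a positive definite Hessian at the optimum. We give a short, self-contained proof of this theorem. With a solution as origin, each coordinate minimization yields a condition on the sign of one coordinate, and Carathéodory's reduction to linearly independent columns respects these conditions. We therefore need no estimate of the distance to the solution set, no Lagrange multipliers and no preliminary convergence argument. The proof does not use strict convexity, and it gives a linear rate from the first iterate of finite cost.

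KEY WORDS: Coordinate descent, linear convergence, Carathéodory's theorem.

## 1. Introduction

Many problems with a strictly convex cost and linear constraints are most easily solved through their duals, which take the form

$$\text{Minimize } \ g(E^Tx)+\langle b,x\rangle \quad\text{subject to }\ l\le x\le c, \tag{1.1}$$

with $g$ convex and differentiable. Minimizing (1.1) over one coordinate at a time gives, among other methods, that of Hildreth [Hil57] for quadratic programming and that of Kruithof [Kru37] for matrix balancing. In these applications the rows of $E$ are often dependent and the level sets unbounded, so even the boundedness of the iterates is not evident.

Luo and Tseng [LuT92a, Theorem 1] showed that the iterates nevertheless converge, under the assumptions recalled in Section 2. The report version of their paper uses seventeen lemmas, together with a companion paper on the quadratic case. The journal version also obtains a linear rate. Later analyses are organized around bounds on the distance to the solution set. These may be local [LuT92b], [LuT93] or global [WaL14], or may take the form of quadratic growth of the cost [BeS17], [NNG19] (see also [BNPS17], [DrL18]).

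The shortest route to the theorem that we can assemble from this literature has three steps:

1. Describe the solution set by a linear system.
2. Apply Hoffman's error bound [Hof52] to that system to obtain quadratic growth, as in [BeS17, Lemma 2.5].
3. Compare each iterate with its projection on the solution set, using the estimates of Hong, Wang, Razaviyayn and Luo [HWRL17].

Gladin and Ibodova [GlI26] give a concise argument of this kind for quadratic costs on bounded boxes. For general $g$, the cited estimates must also be localized, since they assume strong convexity, a Lipschitz gradient or compactness.

In this paper we remove the first two steps and the projection. Take any one solution as the origin. Just after coordinate $i$ has been minimized, $x_i\,\partial f/\partial x_i\le 0$, where $f$ is the cost. This inequality survives if the factor $x_i$ is replaced by any nonnegative multiple $u_i$ of it. We choose the multiples so that $E^Tu=E^Tx$ and $\langle b,u\rangle=\langle b,x\rangle$, with as few $u_i$ nonzero as possible. Linear independence then bounds $u$ by a constant times the square root of the optimality gap. One chain of inequalities, (4.3) below, gives the linear rate.

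This use of signs is our contribution; the other ingredients are known. Lemma 1 is a routine growth estimate. Lemma 2 is a local form of a standard inequality [Nes04, Theorem 2.1.5]. Its use for exact coordinate minimization is taken from [HWRL17, Lemma 6.1], and the comparison of gradients within a cycle is as in [HWRL17, Lemma 3.2]. Lemma 3 is Carathéodory's reduction for cones [Roc70, Section 17]. The usual proof of Hoffman's bound applies that reduction to a multiplier vector supplied by Farkas' lemma, whereas we apply it directly to the iterate. Sign-preserving decompositions are also a standard tool for proximity results in linear programming (see [ENV21]). All three lemmas are proved here in full.

## 2. The Algorithm and the Convergence Theorem

Let $g:\Re^m\to(-\infty,\infty]$ be convex, let $E$ be an $n\times m$ matrix whose rows $E_1,\dots,E_n$ are nonzero, and let $b\in\Re^n$. Our problem is

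$$\text{Minimize } \ f(x)=g(E^Tx)+\langle b,x\rangle \quad\text{subject to }\ x\in\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n, \tag{P}$$

where each $\mathcal X_i$ is a closed interval, possibly unbounded. Write $C_g$ for the interior of the set on which $g$ is finite. Two assumptions are in force throughout.

**Assumption A.**

(a) $C_g$ is nonempty, $g$ is twice continuously differentiable on $C_g$, and $g(t)\to\infty$ whenever $t$ tends to a boundary point of $C_g$.

(b) (P) has an optimal solution $x^*$, with $f(x^*)<\infty$.

By (a), $g$ is finite only on $C_g$. Otherwise it would be finite at a boundary point of $C_g$, and hence bounded above on a segment joining that point to a point of $C_g$. Thus $t^*=E^Tx^*$ lies in $C_g$, and wherever $f$ is finite it has the gradient

$$d(x)=E\nabla g(E^Tx)+b. \tag{2.1}$$

**Assumption B.** The Hessian of $g$ at $t^*$ is positive definite.

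These are the hypotheses of [LuT92a] with the strict convexity of $g$ left out. Start from $x^0\in\mathcal X$ with $f(x^0)<\infty$, and write

$$x^{r,i}=(x_1^{r+1},\dots,x_i^{r+1},x_{i+1}^r,\dots,x_n^r),$$

so that $x^{r,0}=x^r$ and $x^{r,n}=x^{r+1}$.

**Cyclic Coordinate Descent Iteration.** For $i=1,\dots,n$ in turn, obtain $x^{r,i}$ from $x^{r,i-1}$ by minimizing $f$ over $x_i\in\mathcal X_i$.

The minima are attained, as we check after Lemma 1. By convexity, they are characterized by

$$d_i(x^{r,i})\,(\xi-x_i^{r+1})\ge0,\qquad\forall\,\xi\in\mathcal X_i. \tag{2.2}$$

Equivalently, $x_i^{r+1}$ is the projection of $x_i^{r+1}-d_i(x^{r,i})$ on $\mathcal X_i$, which is how [LuT92a] states the iteration. Any sequence satisfying (2.2) has $f(x^1)<\infty$, so requiring a finite initial cost loses no generality.

**Theorem 1.** *Under Assumptions A and B, the iterates $x^r$ converge to an optimal solution $x^\infty$ of* (P). *Moreover, there is a $q\in(0,1)$, depending on the problem and on $f(x^0)$, such that*

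$$f(x^{r+1})-f(x^*)\le q\,\big(f(x^r)-f(x^*)\big),\qquad\forall\, r\ge0,$$

*and $\|x^r-x^\infty\|=O(q^{r/2})$.*

Section 3 contains the three lemmas and Section 4 the proof of the theorem. Sections 5 and 6 treat applications and extensions. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|u\|_1=\sum_i|u_i|$. The support of a vector is the set of indices of its nonzero coordinates.

## 3. Technical Preliminaries

We first move the origin to $x^*$. By (2.1),

$$f(x^*+x)-f(x^*)=\Big[g(t^*+E^Tx)-g(t^*)-\langle\nabla g(t^*),E^Tx\rangle\Big]+\langle d(x^*),x\rangle .$$

Take the bracket, as a function of $E^Tx$, for the new $g$. Take $d(x^*)$ for the new $b$, and $\mathcal X-x^*$ for the new $\mathcal X$. This preserves the assumptions and merely translates the iterates. The bracket is nonnegative by convexity, and the last term is nonnegative on the new box by the optimality of $x^*$. We may therefore assume that

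$$x^*=0\in\mathcal X,\qquad f(0)=g(0)=0,\qquad\nabla g(0)=0, \tag{3.1}$$

$$0\le g(E^Tx)\le f(x),\qquad 0\le\langle b,x\rangle\le f(x),\qquad\forall\,x\in\mathcal X. \tag{3.2}$$

Put $\zeta=f(x^0)$, and define two sets and an $(m+1)\times n$ matrix $A$ by

$$\mathcal S=\{x\in\mathcal X\mid f(x)\le\zeta\},\qquad \mathcal K=\{t\mid g(t)\le\zeta\},\qquad Ax=(E^Tx,\langle b,x\rangle).$$

The method never increases $f$, so every $x^{r,i}$ lies in $\mathcal S$. By (3.2), $E^T$ maps $\mathcal S$ into $\mathcal K$.

The first lemma is the only place where Assumption B is used.

**Lemma 1.** *$\mathcal K$ is a compact subset of $C_g$, and there is an $\alpha>0$ such that $\|Ax\|^2\le\alpha f(x)$ for all $x\in\mathcal S$.*

**Proof:** By (3.1) and Assumption B, there are $\sigma,\rho>0$ such that $g(t)\ge\sigma\|t\|^2$ for $\|t\|\le\rho$. For $\|t\|\ge\rho$, convexity then gives

$$g(t)\ge\frac{\|t\|}{\rho}\,g\Big(\frac{\rho t}{\|t\|}\Big)\ge\sigma\rho\|t\|.$$

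Hence $\mathcal K$ lies in a ball about the origin of some radius $R\ge\rho$, and $g(t)\ge(\sigma\rho/R)\|t\|^2$ on that ball. By Assumption A (a), $\mathcal K$ is closed and contained in $C_g$. For $x\in\mathcal S$, (3.2) now yields

$$\|Ax\|^2=\|E^Tx\|^2+\langle b,x\rangle^2\le\Big(\frac{R}{\sigma\rho}+\zeta\Big)f(x).$$

**Q.E.D.**

It follows that $\mathcal S$ is closed and that $f$ is continuous on it. Since $E_i\ne0$, any line in the $i$-th coordinate direction meets $\mathcal S$ in a compact set. The minima in the iteration are therefore attained.

The second lemma will show that a step which changes the cost little also changes the gradient little. We include the standard argument because, on an open domain, the inequality can fail if $L$ is merely a Lipschitz constant of the gradient [Dro18].

**Lemma 2.** *There is an $L>0$ such that*

$$\|d(x)-d(y)\|^2\le2L\big(f(x)-f(y)-\langle d(y),x-y\rangle\big),\qquad\forall\,x,y\in\mathcal S.$$

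**Proof:** By Lemma 1, there is an $\epsilon>0$ such that $E^T$ maps all points within distance $\epsilon$ of $\mathcal S$ into one compact subset of $C_g$. Both $d$ and $\nabla^2f$ are then bounded over these points. Choose $L>0$ so that $\|\nabla^2f\|\le L$ and $\|d\|\le L\epsilon/2$ there.

Let $z=x-(d(x)-d(y))/L$. Then $\|z-x\|\le\epsilon$, so convexity and Taylor's theorem give

$$f(y)+\langle d(y),z-y\rangle\le f(z)\le f(x)+\langle d(x),z-x\rangle+\frac L2\|z-x\|^2 .$$

Substituting for $z$ in the two outer expressions and rearranging gives the claim. **Q.E.D.**

The third lemma is pure linear algebra and holds for any matrix $A$.

**Lemma 3.** *There is a $\theta>0$ such that, for every $x\in\Re^n$, some $u\in\Re^n$ satisfies:*

(a) *$Au=Ax$, and each $u_i$ is a nonnegative multiple of $x_i$;*

(b) *$\|u\|_1\le\theta\|Ax\|$.*

**Proof:** Among the vectors satisfying (a), of which $x$ is one, choose $u$ with support $J$ of least size. Suppose that $Az=0$ for some $z\ne0$ with support in $J$. Among the ratios $u_j/z_j$ with $z_j\neq0$, let $\lambda$ be one of least absolute value. Then $|\lambda z_i|\le|u_i|$ for all $i$, so $u-\lambda z$ satisfies (a) and has a smaller support, a contradiction.

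Thus $A$ is injective on the subspace of vectors with support in $J$. Hence $\|u\|_1\le\theta_J\|Au\|$ for some $\theta_J>0$ depending only on $A$ and $J$. Let $\theta$ be the largest of these finitely many constants. **Q.E.D.**

## 4. Convergence Analysis

We use the optimality condition (2.2) twice, with $\xi$ equal first to the old value of the coordinate and then to zero.

**Proof of Theorem 1:** Fix $r$, and write $x=x^{r+1}$ and $\delta=f(x^r)-f(x^{r+1})$.

Taking $\xi=x_i^r$ in (2.2) gives $\langle d(x^{r,i}),x^{r,i-1}-x^{r,i}\rangle\ge0$. By Lemma 2,

$$\|d(x^{r,i-1})-d(x^{r,i})\|^2\le2L\big(f(x^{r,i-1})-f(x^{r,i})\big)\le2L\delta .$$

Since at most $n$ steps lead from $x^{r,i}$ to $x$,

$$\|d(x)-d(x^{r,i})\|\le n\sqrt{2L\delta},\qquad i=1,\dots,n. \tag{4.1}$$

Taking $\xi=0$ in (2.2) gives $x_i\,d_i(x^{r,i})\le0$. Let $u$ be the vector that Lemma 3 associates with $x$. Since $u_i$ is a nonnegative multiple of $x_i$,

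$$u_i\,d_i(x^{r,i})\le0,\qquad i=1,\dots,n. \tag{4.2}$$

By (2.1), $\langle d(x),v\rangle=\langle\nabla g(E^Tx),E^Tv\rangle+\langle b,v\rangle$ depends on $v$ only through $Av$. Therefore

$$
\begin{aligned}
f(x)&\le\langle d(x),x\rangle &&\text{by convexity and } f(0)=0\\
&=\langle d(x),u\rangle &&\text{since } Au=Ax\\
&\le\sum_{i=1}^n u_i\big(d_i(x)-d_i(x^{r,i})\big) &&\text{by (4.2)}\\
&\le\theta\sqrt{\alpha f(x)}\cdot n\sqrt{2L\delta} &&\text{by Lemmas 3 and 1, and (4.1).}
\end{aligned}
\tag{4.3}
$$

Thus $f(x^{r+1})\le\kappa\big(f(x^r)-f(x^{r+1})\big)$ with $\kappa=2\alpha Ln^2\theta^2$. That is,

$$f(x^{r+1})\le q\,f(x^r),\qquad q=\frac{\kappa}{1+\kappa}<1 .$$

Finally, Lemma 1 gives, for all $r$ and $i$,

$$\|E_i\|\,|x_i^{r+1}-x_i^r|=\|E^Tx^{r,i}-E^Tx^{r,i-1}\|\le2\sqrt{\alpha f(x^r)}\le2\sqrt{\alpha\zeta}\;q^{r/2}. \tag{4.4}$$

Since $E_i\ne0$, summing over $r$ shows that $x^r$ converges to some $x^\infty\in\mathcal X$, with $\|x^r-x^\infty\|=O(q^{r/2})$. By Lemma 1 again, $Ax^\infty=0$. Hence $f(x^\infty)=0$, and $x^\infty$ is optimal. **Q.E.D.**

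The vector $u$ need not be the difference between $x$ and a solution, or between $x$ and any feasible point. For example, let $f(x)=(x_1+x_2)^2$ on the nonnegative quadrant and let $x=(1,1)$. Lemma 3 may return $u=(2,0)$, for which $x-u=(-1,1)$ is infeasible. Relation (4.2) asks only for the right signs, and this is why the structure of the solution set never enters the proof.

## 5. Dual Applications

We recall how the theorem covers the two methods named in the introduction. Both conclusions are already in [LuT92a].

First, consider minimizing $\|y\|^2/2$ subject to a consistent system $Ey\ge a$, where $E$ has no zero row. Its dual is (P) with $g(t)=\|t\|^2/2$, $b=-a$ and $\mathcal X=[0,\infty)^n$. The dual has a solution by quadratic programming duality, so Assumptions A and B hold. Hence the multipliers generated by Hildreth's method converge linearly, whether or not the optimal multiplier is unique.

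Next, suppose that a nonnegative matrix $(a_{jk})$ can be given prescribed positive row sums $\mu_j$ and column sums $\nu_k$ by scaling its rows and columns with positive factors $e^{v_j}$ and $e^{w_k}$. The scalings that do so correspond to the minimizers of

$$f(v,w)=\sum_{a_{jk}>0}a_{jk}e^{v_j+w_k}-\sum_j\mu_jv_j-\sum_k\nu_kw_k .$$

Here $g(t)=\sum_{a_{jk}>0}a_{jk}e^{t_{jk}}$ has a positive definite Hessian everywhere. Also, $E$ has no zero row, because every row and column of $(a_{jk})$ has a positive entry. Kruithof's method is cyclic coordinate descent on $f$, so its scale factors converge linearly.

## 6. Extensions

The same argument handles blocks of coordinates and almost cyclic orders. For strictly convex $g$, extensions of this kind go back to Luo and Tseng [LuT92a].

**Theorem 2.** *Let Assumptions A and B hold, and let $y^0\in\mathcal X$ have finite cost. For $k\ge1$, let $y^k$ minimize $f$ over the points of $\mathcal X$ that agree with $y^{k-1}$ outside an index set $I_k$. Suppose that the rows $E_i$, $i\in I_k$, are linearly independent for each $k$. Suppose also that, for some $N$, any $N$ consecutive sets $I_k$ cover $\{1,\dots,n\}$. Then $y^k$ converges to an optimal solution of* (P) *at a geometric rate.*

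**Proof:** Normalize as in Section 3, with $\zeta=f(y^0)$. For $i\in I_j$, optimality gives $d_i(y^j)(\xi-y_i^j)\ge0$ for all $\xi\in\mathcal X_i$. Fix $k$, and put $x=y^{k+N}$ and $\delta=f(y^k)-f(x)$.

Take $\xi=y_i^{j-1}$, sum over $i\in I_j$, and apply Lemma 2. As in (4.1), this gives $\|d(x)-d(y^j)\|\le N\sqrt{2L\delta}$ for $k<j\le k+N$. Let $j(i)$ be the last $j$ in this range with $i\in I_j$. Then $y_i^{j(i)}=x_i$, so $\xi=0$ gives $x_i\,d_i(y^{j(i)})\le0$.

Hence (4.3) holds with $y^{j(i)}$ in place of $x^{r,i}$ and the factor $N$ in place of $n$. It follows that $f(y^{k+N})\le qf(y^k)$ for all $k$, with a fixed $q<1$.

By the independence of the rows, $\|y^k-y^{k-1}\|\le\gamma\|E^Ty^k-E^Ty^{k-1}\|$, where one constant $\gamma$ serves for the finitely many possible sets $I_k$. We conclude as in (4.4). **Q.E.D.**

Section 6 of [LuT92a] also remarks on relaxed steps and on functions $g$ that remain finite at the boundary of their domain. These variants lie outside its Theorem 1, and we do not treat them.

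## References

Lemma numbers for [BeS17] and [HWRL17] refer to the arXiv versions.

[BeS17] Beck, A. and Shtern, S., "Linearly convergent away-step conditional gradient for non-strongly convex functions," *Math. Prog.* 164 (2017), 1–27; arXiv:1504.05002.

[BNPS17] Bolte, J., Nguyen, T. P., Peypouquet, J. and Suter, B. W., "From error bounds to the complexity of first-order descent methods for convex functions," *Math. Prog.* 165 (2017), 471–507.

[Dro18] Drori, Y., "On the properties of convex functions over open sets," arXiv:1812.02419 (2018).

[DrL18] Drusvyatskiy, D. and Lewis, A. S., "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.* 43 (2018), 919–948.

[ENV21] Ekbatani, F., Natura, B. and Végh, L. A., "Circuit imbalance measures and linear programming," arXiv:2108.03616 (2021).

[GlI26] Gladin, E. and Ibodova, E., "Boundary geometry and global rates of cyclic coordinate descent for SVM duals," arXiv:2609.39240 (2026).

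[Hil57] Hildreth, C., "A quadratic programming procedure," *Naval Res. Logist. Quart.* 4 (1957), 79–85.

[Hof52] Hoffman, A. J., "On approximate solutions of systems of linear inequalities," *J. Res. Natl. Bur. Standards* 49 (1952), 263–265.

[HWRL17] Hong, M., Wang, X., Razaviyayn, M. and Luo, Z.-Q., "Iteration complexity analysis of block coordinate descent methods," *Math. Prog.* 163 (2017), 85–114; arXiv:1310.6957.

[Kru37] Kruithof, J., "Calculation of telephone traffic," *De Ingenieur* 52 (1937), E15–E25.

[LuT92a] Luo, Z.-Q. and Tseng, P., "On the convergence of the coordinate descent method for convex differentiable minimization," *J. Optim. Theory & Appl.* 72 (1992), 7–35. Theorem and section numbers refer to the earlier report of the same title.

[LuT92b] Luo, Z.-Q. and Tseng, P., "On the linear convergence of descent methods for convex essentially smooth minimization," *SIAM J. Contr. & Optim.* 30 (1992), 408–425.

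[LuT93] Luo, Z.-Q. and Tseng, P., "Error bounds and convergence analysis of feasible descent methods: a general approach," *Ann. Oper. Res.* 46 (1993), 157–178.

[NNG19] Necoara, I., Nesterov, Yu. and Glineur, F., "Linear convergence of first order methods for non-strongly convex optimization," *Math. Prog.* 175 (2019), 69–107.

[Nes04] Nesterov, Yu., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, MA (2004).

[Roc70] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, Princeton, NJ (1970).

[WaL14] Wang, P.-W. and Lin, C.-J., "Iteration complexity of feasible descent methods for convex optimization," *J. Mach. Learn. Res.* 15 (2014), 1523–1548.
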